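# The Approximability of MAP Inference over Non-Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained maximum a posteriori (MAP) inference asks for the most likely point that satisfies a Boolean combination of linear inequalities. Message passing solves it efficiently on trees of bounded diameter, for special families of densities. In this paper, we determine all the structures on which it can be approximated efficiently without violating any constraint. The answer depends on the treewidth and on a new parameter, the *non-convex diameter*, which for pairwise models is the largest number of non-convex factors on a path. When both are bounded, we give a deterministic fully polynomial-time approximation scheme for arbitrary piecewise polynomial densities. The same algorithm approximates weighted model integrals. When either parameter is unbounded, neither task has such a scheme unless FPT = W[1].

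## 1. Intro

A probabilistic model deployed under hard constraints has to return predictions that are both likely and feasible. Giving up one percent of the likelihood is usually harmless, while violating a constraint is not. For discrete graphical models, treewidth tells us which structures allow efficient predictions. For continuous variables it does not: non-convex linear constraints on a path already encode Subset Sum (Zeng et al., 2019).

Kurscheidt et al. (2026) asked when constrained MAP inference is tractable. They gave an exact algorithm under three assumptions: treewidth one, bounded diameter, and a density family closed under symbolic maximization, such as piecewise *separable* polynomials. Since other families suit integration, they suggested that MAP and weighted model integration (WMI; Belle et al., 2015) are incomparable. We settle the structural question for algorithms that keep exact feasibility and lose a factor $1-\varepsilon$ in value.

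First, **C1)** we introduce the non-convex diameter and give a message-passing algorithm, SnapMap, that is fully polynomial whenever this parameter and the treewidth are bounded (Sec. 4). It removes all three assumptions above. It makes no assumption on conditioning, and the feasible set may have exponentially many components, each exponentially thin.

Second, **C2)** we prove that both bounds are necessary (Sec. 5). This yields a dichotomy that is the same for MAP and WMI.

Lastly, **C3)** we extend the algorithm to exponentiated polynomials, splines and constrained sampling, and show that its dependence on $\varepsilon$ and on the non-convex diameter cannot be qualitatively improved.

## 2. MAP Inference and Integration Under SMT Constraints

**Notation.** The real variables $X_1,\dots,X_n$ range over a bounded rational box. For a point or set in $\mathbb R^n$, the subscript $S$ denotes projection onto the coordinates in $S\subseteq[n]$. Sums and differences of sets are Minkowski sums and differences. An SMT formula is a quantifier-free Boolean combination of rational linear (in)equalities.

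**Factors.** An instance consists of constraints $\Delta=\bigwedge_a\Delta_a$ and an unnormalized density $p=\prod_a p_a$. Each factor $F_a(x)=[\![x\models\Delta_a]\!]\,p_a(x)$ is nonnegative on the box and depends only on the variables in its scope.

**Definition 2.1 (Plain and marked factors).** In a *plain* factor, $\Delta_a$ is a conjunction of strict or non-strict linear inequalities and $p_a$ is a polynomial. In a *marked* factor, $\Delta_a$ is any SMT formula and $p_a$ is piecewise polynomial, with pieces given by SMT formulas. The *structure* of an instance is its bipartite variable–factor graph together with the marks.

Plain factors need not be log-concave or separable. A polynomial may be given as a product of polynomials. The input length $L$ counts coefficients in binary and degrees in unary.

**Approximate inference.** We consider
$$\mathrm{OPT}=\sup_x\prod_aF_a(x),\qquad Z=\int\prod_aF_a(x)\,dx .$$
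A fully polynomial-time approximation scheme (FPTAS) is a deterministic algorithm that runs in time polynomial in $L$ and $1/\varepsilon$, for $0<\varepsilon\le1$. For MAP, it either reports correctly that $\Delta$ is unsatisfiable or returns a rational $x\models\Delta$ with $p(x)\ge(1-\varepsilon)\mathrm{OPT}$. For WMI, it returns a number in $[(1-\varepsilon)Z,(1+\varepsilon)Z]$.

## 3. The SoTA of Structured Constrained Inference

**Exact message passing.** Zeng et al. (2020) for WMI and Kurscheidt et al. (2026) for MAP obtain polynomial time on trees of bounded diameter. Zeng et al. (2019) prove exact integration hard on paths, and at treewidth two with logarithmic diameter. Our lower bound for the non-convex diameter adapts their encoding of partial sums.

**Sparse polynomial optimization.** Bienstock & Muñoz (2015) treat polynomial programs of bounded treewidth, but their solutions may violate the constraints and their objective error is additive. Over a box, Del Pia & Khajavirad (2026) solve quadratic programs exactly on forests, and prove NP-hardness at treewidth two and for quartics on paths. Bodirsky & Mamino (2018) decide satisfiability of median-closed constraints, which include bivariate inequalities combined with unary disjunctions. They do not consider densities.

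**Approximate integration.** Abboud et al. (2020) give a randomized scheme for WMI over formulas in disjunctive normal form, where the convex regions are listed explicitly. Deterministic schemes are known for special convex bodies, such as a cube cut by a fixed number of monotone constraints (Ando & Kijima, 2016; Gunluk, 2026).

**Tools we build on.** We use bucket elimination (Dechter, 1999) and linear programming (Schrijver, 1986). Partial sums of Farkas certificates are the standard interpolants of SMT solving (McMillan, 2005). Capturing the shape of an intersection by a few of its members is the idea of quantitative Helly theorems (Bárány et al., 1982). The spanning tree in Prop. A.2 can also be obtained from a theorem of Lovász (1970).

## 4. An Approximate Message-Passing Algorithm For Constrained MAP

**Two structural parameters.** The treewidth of a structure is that of its primal graph, in which two variables are adjacent if they share a factor. Our second parameter counts the marked factors that can take part in a single linear conflict.

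**Definition 4.1 (Non-convex diameter).** A *wiring* is a subtree of the variable–factor graph in which every variable has exactly two neighbors. The *non-convex diameter* is the largest number of marked factors in a wiring.

A wiring can branch only at factors. If all factors are at most bivariate, it is a path. In particular, a tree-shaped problem of diameter $d$ has non-convex diameter at most $d+2$, so the structures of Kurscheidt et al. (2026) are a special case.

**Example 4.2 (Two chains).** Confine each $X_i$ to a union of intervals, and couple consecutive variables by plain factors. The diameter is $n-1$ and the feasible set can have exponentially many components, but the non-convex diameter is 2. In contrast, consider the plain constraints $X_i=X_{i-1}+Y_i$ with marked constraints $Y_i\in\{0,a_i\}$, which express Subset Sum. Here one wiring contains all the marked factors.

**Theorem 4.3 (Approximability of MAP and WMI).** *Fix $w\ge1$ and $\kappa\ge0$. On structures of treewidth at most $w$ and non-convex diameter at most $\kappa$, both MAP and WMI have an FPTAS, running in time $L^{O(w^4(\kappa+1))}\varepsilon^{-O(w)}$.*

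We describe the algorithm here and prove the theorem in App. A. The algorithm replaces each message by a table over polynomially many cells. A uniform grid would not work, because compatibility between distant factors can depend on exponentially small margins. We instead construct one partition that suits all the convex regions of $\Delta$ at once.

**Buckets.** We conjoin to each $\Delta_a$ the box bounds of its scope, and add a unary plain box factor for each variable. Neither parameter changes, and now $F_a\ge0$ everywhere.

An elimination order of width at most $w$ can be found in time $n^{O(w)}$ (Arnborg et al., 1987). It gives a rooted tree on $[n]$ in which node $i$ has a *separator* $S_i$, consisting of at most $w$ proper ancestors, and a *bag* $B_i=S_i\cup\{i\}$. These satisfy $S_c\subseteq B_i$ for every child $c$ of $i$. Each factor $a$ is assigned to a node $i(a)$ whose bag contains its scope, and the box factor of $X_i$ is assigned to $i$.

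**Pieces and selections.** A plain factor has the single *piece* $\Delta_a$. The pieces of a marked factor are the nonempty sign cells of its atoms, including those defining $p_a$, that lie in $\Delta_a$. There are $L^{O(w)}$ of them. Each piece carries one polynomial and is defined by *rows* $g\le0$ or $g<0$, with $g$ affine. A row is assigned to the node of its factor.

A *selection* $\tau$ chooses one piece for each of $|\tau|$ marked factors, and is *full* if it covers all of them. The *system of $\tau$* consists of the rows of these pieces and of all plain factors. Its solution set $K_\tau$ is bounded and convex. The sets $K_\sigma$ for full $\sigma$ partition the models of $\Delta$.

**Definition 4.4 (Frame).** Let $K\subseteq\mathbb R^n$ be nonempty, bounded and convex, and let $|S|\le w$. Take linear forms $\varphi_1,\dots,\varphi_{|S|}$ on $\mathbb R^S$, with infima $\alpha_j$ and suprema $\beta_j$ on $K_S$. They are a *frame of $K$ at $S$* if there is a linear *lift* $\ell:\mathbb R^S\to\mathbb R^n$ such that $\ell(z)_S=z$ and
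$$|\varphi_j(z)|\le\beta_j-\alpha_j\ \text{ for all }j\quad\Longrightarrow\quad\ell(z)\in2^w(K-K).\tag{1}$$

Frames of $K_\tau$ can be computed by linear programming (Prop. A.1).

**Recording conflicts.** By Motzkin's transposition theorem, a system of rows is infeasible exactly when there are multipliers $\lambda_r\ge0$ such that $\sum_r\lambda_rg_r$ is either a positive constant, or identically zero with $\lambda_r>0$ for some strict row.

We maintain a set $H_i$ of affine functions on each $\mathbb R^{S_i}$. To *record* an infeasible system, we compute such multipliers and add to every $H_i$ the partial sum
$$G_i=\sum_{r\text{ assigned to the subtree of }i}\lambda_rg_r .$$
This function depends only on $S_i$. Indeed, any other variable in these rows belongs to the subtree of $i$ and occurs in no bag outside it, so its coefficient in $G_i$ is zero.

> **Algorithm 1: compile$(\delta)$**
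>
> Start with empty sets $H_i$ and let $N=\lceil4^w/\delta\rceil$. For each selection $\tau$ with $|\tau|\le2w^2\kappa$:
>
> 1. If $K_\tau=\emptyset$, record the system of $\tau$.
> 2. Otherwise, for each node $i$, compute a frame of $K_\tau$ at $S_i$. For each form $\varphi_j$ of the frame:
>    - record the system of $\tau$ with the extra row $\varphi_j>\beta_j$ assigned to $i$;
>    - do the same with the extra row $\varphi_j<\alpha_j$;
>    - add $\varphi_j-\alpha_j-\frac tN(\beta_j-\alpha_j)$ to $H_i$, for $t=0,\dots,N$.

**SnapMap.** Write $u\sim_iu'$ if every function in $H_i$ has the same sign ($-$, $0$ or $+$) at $u$ and $u'$. Choose a rational representative of each class, and let $\mathsf{snap}_i(u)$ be the representative of $u$. With $\bigoplus=\sup$ for MAP and $\bigoplus=\int$ for WMI, the messages are
$$\mathsf m_i(u)=\bigoplus_{v_i\in\mathbb R}\ \prod_{a:\,i(a)=i}F_a(u,v_i)\prod_{c\text{ child of }i}\mathsf m_c\big(\mathsf{snap}_c((u,v_i)_{S_c})\big).\tag{2}$$
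They are needed only at representatives $u$. Each table entry is therefore a univariate problem, and no symbolic maximization takes place.

To interpret the value at the root, associate with $v\in\mathbb R^n$ the points $y^i=y^i(v)\in\mathbb R^{B_i}$, defined from the root down by
$$y^i_i=v_i,\qquad y^i_{S_i}=\mathsf{snap}_i\big(y^{\mathsf{pa}(i)}_{S_i}\big).$$
Since all factors are nonnegative, the root message equals $\bigoplus_v\widehat F(v)$, where $\widehat F(v)=\prod_aF_a(y^{i(a)})$.

> **Algorithm 2: SnapMap$(\Delta,p,\varepsilon)$**
>
> 1. Let $D\ge1$ bound the sum of the degrees of the factors. Set $\eta=\varepsilon/(2000n^5D^3)$ and $\delta=\eta/n$. Run compile$(\delta)$.
> 2. Evaluate (2) from the leaves up. For WMI, return the root message.
> 3. For MAP, solve each univariate problem within a factor $1-\varepsilon/(3n)$, and backtrack to obtain $v$.
> 4. If $\widehat F(v)>0$, let $\sigma$ select the pieces that contain the points $y^{i(a)}(v)$. By linear programming, find $z,q^1,\dots,q^n\in K_\sigma$ with
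> $$(1+\eta)\,z_{B_i}=y^i+\eta\,q^i_{B_i}\quad\text{for all }i,\tag{3}$$
> and return $z$.
> 5. If $\widehat F(v)=0$, repeat with $p\equiv1$. If the value is again zero, report that $\Delta$ is unsatisfiable.

Compilation depends only on $\Delta$, the piece boundaries, $D$ and $\varepsilon$. It can thus be shared by all the conditional densities that a predictive model produces.

**Corollary 4.5 (Further densities and queries).** *For fixed $w$ and $\kappa$:*

- *(a) Each polynomial piece may be multiplied by $e^q$, where $q$ is a polynomial on the same scope with $|q|\le R$ on the box. The time is then polynomial in $L$, $R$ and $1/\varepsilon$.*
- *(b) The polynomial of a plain factor may depend on which pieces of the unary marked factors contain its arguments, as in a tensor-product spline.*
- *(c) Let $Z>0$, and partition the box into $2^{bn}$ sub-boxes by halving each coordinate $b$ times. In expected time polynomial in $L$, $b$ and $1/\varepsilon$, one can sample a model of $\Delta$ that falls in each sub-box with its correct probability, up to a factor $1\pm\varepsilon$.*

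## 5. Hardness: both parameters are needed

A class of structures defines a restricted problem, in which the factors are arbitrary subject to Def. 2.1.

**Theorem 5.1 (Dichotomy).** *Assume FPT ≠ W[1]. For a recursively enumerable class $\mathcal C$ of structures, the following are equivalent:*

1. *MAP has an FPTAS on $\mathcal C$.*
2. *WMI has an FPTAS on $\mathcal C$.*
3. *At least one of the two tasks is solvable on $\mathcal C$ in polynomial time for $\varepsilon=1/2$.*
4. *$\mathcal C$ has bounded treewidth and bounded non-convex diameter.*

Theorem 4.3 also cannot be made exact, and at fixed treewidth its exponent has the optimal order in $\kappa$.

**Proposition 5.2 (Limits on the running time).**

- *(a) Unless P = NP, MAP is not solvable in time polynomial in $L$ and $\log(1/\varepsilon)$, even on paths with only box constraints and no marked factors. Nor can $R$ be replaced by $\log R$ in Cor. 4.5(a).*
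- *(b) Under the exponential time hypothesis (ETH), satisfiability on paths cannot be decided in time $f(\kappa)L^{o(\kappa)}$.*

Both results are proved in App. B.

## 6. Conclusion

We classified the structures on which MAP inference and WMI under linear SMT constraints can be approximated efficiently. Multimodal polynomial densities require bounded treewidth. Non-convex constraints and piece boundaries require, in addition, bounded non-convex diameter. Our results concern bounded domains and linear atoms, and we have not implemented the algorithm. Extending it to curved constraints, and generating its cells lazily inside an SMT solver, are natural next steps.

## A. An Approximate Message-Passing Algorithm For Constrained MAP

We first show that small selections determine the approximate shape of every $K_\sigma$ at every separator (A.1–A.2). Snapping then amounts to a volume-preserving change of variables, together with a perturbation that is small relative to $K_\sigma$ (A.3). Such perturbations barely change maxima and integrals (A.4).

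### A.1. Frames and Conflicts

**Proposition A.1.** *If $K$ is nonempty, bounded and defined by rational rows, and $|S|\le w$, then a frame of $K$ at $S$ can be computed in polynomial time.*

*Proof.* For $j=1,\dots,|S|$ we choose a form $\varphi_j$ and a vector $b_j\in\mathbb R^n$. Forms act on $\mathbb R^n$ through the projection onto $S$. Let $\varphi_j$ be a nonzero form that vanishes on $b_1,\dots,b_{j-1}$, and put $\omega_j=\beta_j-\alpha_j$.

If $\omega_j>0$, let $b_j$ be the difference of a maximizing and a minimizing vertex of the closure $\overline K$, so that $\varphi_j(b_j)=\omega_j$. Otherwise call $j$ *idle*, and let $b_j$ be a coordinate vector with $\varphi_j(b_j)\neq0$. By triangularity, the vectors $(b_j)_S$ form a basis of $\mathbb R^S$. Define $\ell((b_j)_S)=b_j$.

Suppose that $z=\sum_j\mu_j(b_j)_S$ satisfies $|\varphi_j(z)|\le\omega_j$ for all $j$. We have
$$\varphi_j(z)=\mu_j\varphi_j(b_j)+\sum_{l>j}\mu_l\varphi_j(b_l),$$
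and $|\varphi_j(b_l)|\le\omega_j$ whenever $l$ is not idle. Downward induction gives $\mu_j=0$ for idle $j$, and $|\mu_j|\le1+\sum_{l>j}|\mu_l|$ otherwise. Hence $\sum_j|\mu_j|\le2^w-1$, and $\ell(z)\in(2^w-1)(\overline K-\overline K)$. This set lies in $2^w(K-K)$, because $0$ is in the relative interior of $K-K$. ∎

**Proposition A.2 (Conflicts are small).** *Let $\sigma$ be a selection, and consider an extra row involving at most $w$ variables. If no point of $K_\sigma$ satisfies this row, then the same holds for $K_\tau$, for some $\tau\subseteq\sigma$ with $|\tau|\le w\kappa$.*

*Proof.* Add the extra row to the system of $\sigma$ and take a minimal infeasible subsystem $g_1,\dots,g_k$. By minimality, its Motzkin multipliers are all positive. Let $M$ be the $k\times n$ matrix whose rows are the linear parts of the $\lambda_rg_r$. Every column of $M$ sums to zero. Helly's theorem in $\mathbb R^n/\ker M$ gives an infeasible subsystem with at most $\operatorname{rank}M+1$ rows. Hence $\operatorname{rank}M=k-1$.

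Choose $k-1$ columns that form a basis of the sum-zero hyperplane of $\mathbb R^k$. Each is a linear combination of differences $e_r-e_{r'}$ with $r,r'$ in its support. By multilinearity of the determinant on this hyperplane, we can replace each column by one such difference and still have a basis. These differences are the edges of a spanning tree on the rows. The edges are labeled by distinct variables, and each label occurs in both end rows.

Delete the extra row, if it is present. Its degree is at most $w$, so at most $w$ subtrees remain. In each of them, merge the rows that come from the same factor and take a spanning tree of the result. With its edge labels, this tree is a wiring, so it has at most $\kappa$ marked factors. Let $\tau$ be the restriction of $\sigma$ to all the marked factors that occur. ∎

### A.2. Correctness of the compile Algorithm

For a full selection $\sigma$, a *$\sigma$-chain* is a family of points $y^i\in\mathbb R^{B_i}$ such that:

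- $y^i$ satisfies those rows of the system of $\sigma$ that are assigned to $i$;
- $y^i_{S_i}\sim_iy^{\mathsf{pa}(i)}_{S_i}$ for every non-root node $i$.

**Proposition A.3.** *After compile$(\delta)$, the following holds for every full selection $\sigma$. If $K_\sigma=\emptyset$, there is no $\sigma$-chain. Otherwise, for each $i$ there are a set $O_i\supseteq(K_\sigma)_{S_i}$ and a linear map $\ell_i:\mathbb R^{S_i}\to\mathbb R^n$ with $\ell_i(z)_{S_i}=z$, such that:*

- *(a) every $\sigma$-chain has $y^i_{S_i}\in O_i$;*
- *(b) if $u\in O_i$ and $u'\sim_iu$, then $\ell_i(u-u')\in\delta(K_\sigma-K_\sigma)$.*

*Proof.* We first claim that a chain cannot satisfy all rows of a recorded system at their assigned nodes. Suppose that it does. We have
$$G_i=\sum_{r\text{ assigned to }i}\lambda_rg_r+\sum_{c\text{ child of }i}G_c,$$
and $G_c\in H_c$ has the same sign at $y^i$ as at $y^c$. By induction from the leaves, $G_i(y^i)\le0$, with strict inequality if the subtree contains a strict row with positive multiplier. At the root this contradicts the choice of multipliers.

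If $K_\sigma=\emptyset$, apply Prop. A.2 with the extra row $0\le0$. It gives $\tau\subseteq\sigma$ with $K_\tau=\emptyset$ and $|\tau|\le w\kappa$. The system of $\tau$ was recorded, so there is no $\sigma$-chain.

Otherwise, fix $i$ and a frame $(\varphi_j,\alpha_j,\beta_j)$ of $K_\sigma$ at $S_i$, with lift $\ell_i$. Apply Prop. A.2 to each of the at most $2w$ rows $\varphi_j>\beta_j$ and $\varphi_j<\alpha_j$. The union $\tau\subseteq\sigma$ of the resulting selections has $|\tau|\le2w^2\kappa$, and
$$\alpha_j\le\varphi_j\le\beta_j\quad\text{on }K_\tau\text{, for all }j.\tag{4}$$
The algorithm computed a frame $(\varphi'_j,\alpha'_j,\beta'_j)$ of $K_\tau\supseteq K_\sigma$ at $S_i$. Put $O_i=\{u:\alpha'_j\le\varphi'_j(u)\le\beta'_j\text{ for all }j\}$. Statement (a) follows from the claim, applied to the systems recorded for this frame.

For (b), the grid functions in $H_i$ ensure that $z=N(u-u')$ satisfies $|\varphi'_j(z)|\le\beta'_j-\alpha'_j$. By (1), $z\in2^w(K_\tau-K_\tau)_{S_i}$. By (4), $|\varphi_j(z)|\le2^w(\beta_j-\alpha_j)$. Applying (1) again gives $\ell_i(z)\in4^w(K_\sigma-K_\sigma)$. Finally, $4^w/N\le\delta$. ∎

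### A.3. Snapping as a Change of Variables

Let $V_\sigma$ be the set of $v\in\mathbb R^n$ for which $(y^i(v))_i$ is a $\sigma$-chain. Recall that $\eta=n\delta$.

**Proposition A.4.** *Let $\sigma$ be full, with $K=K_\sigma\ne\emptyset$, and put $U=K-K$. There is a piecewise affine, volume-preserving bijection $\Psi$ of $\mathbb R^n$ such that:*

- *(a) if $v\in V_\sigma$, then $y^i(v)\in(\Psi(v)+\eta U)_{B_i}$ for all $i$;*
- *(b) if $v\in V_\sigma$, then (3) has a solution $z,q^1,\dots,q^n\in K$;*
- *(c) $\{x:x+\eta U\subseteq K\}\subseteq\Psi(V_\sigma)\subseteq K+\eta U$.*

*Proof.* Write $j\preceq i$ if $j$ is $i$ or an ancestor of $i$. Define
$$d^i=\ell_i\big(y^{\mathsf{pa}(i)}_{S_i}-y^i_{S_i}\big),\qquad h^i=\sum_{j\preceq i}d^j,$$
with $d^i=0$ at the root. Let $x=\Psi(v)$ have coordinates $x_i=v_i+h^i_i$.

The vector $h^i$ depends only on the coordinates of $v$ at proper ancestors of $i$. Thus $\Psi$ is a triangular shear: it can be inverted from the root down, and it preserves volume by Fubini's theorem. Since $\ell_i(z)_{S_i}=z$ and $S_i\subseteq B_{\mathsf{pa}(i)}$, induction from the root gives
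$$x_{B_i}=y^i+h^i_{B_i}.\tag{5}$$

Let $v\in V_\sigma$. The set $U$ is convex and symmetric. By Prop. A.3, every $d^j$ lies in $\delta U$, so $h^i\in\eta U$, and (a) follows from (5).

Next, write $d^j=\delta(s^j-t^j)$ with $s^j,t^j\in K$, and set
$$\bar t=\frac1n\sum_jt^j,\qquad q^i=\frac1n\Big(\sum_{j\preceq i}s^j+\sum_{j\not\preceq i}t^j\Big),\qquad z=\frac{x+\eta\bar t}{1+\eta}.$$
Then $\bar t,q^i\in K$, and (5) gives (3). By (3), $z_{B_i}$ is a convex combination of two points that satisfy the rows assigned to $i$. This holds for every $i$, so $z\in K$, which proves (b). Moreover, $x=z+\eta(z-\bar t)\in K+\eta U$.

For the remaining inclusion, suppose that $x+\eta U\subseteq K$, and let $v=\Psi^{-1}(x)$. We proceed from the root down. If $d^j\in\delta U$ for all $j\preceq i$, then $y^i=(x-h^i)_{B_i}\in K_{B_i}$, so $y^i$ satisfies the rows assigned to $i$. For each child $c$ we get $y^i_{S_c}\in K_{S_c}\subseteq O_c$, and hence $d^c\in\delta U$ by Prop. A.3(b). Therefore $v\in V_\sigma$. ∎

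### A.4. Stability of Polynomial Densities

Different factors are evaluated at different perturbations of the same point, and they may vanish inside $K$. The next bound allows both, and does not depend on the coefficients.

**Proposition A.5.** *Let $K\subseteq\mathbb R^n$ be nonempty, bounded and convex, and put $U=K-K$. Let $p=\prod_af_a$ be nonnegative on $K$, where the $f_a$ are polynomials with $\sum_a\deg f_a\le D$ and $D\ge1$. Let $0<\eta\le\varepsilon/(2000n^5D^3)$. Call $\prod_af_a(x+\xi_a)$, with all $\xi_a\in\eta U$, a perturbed value at $x$.*

- *(a) Every perturbed value at $z\in K$ is within $\frac\varepsilon3\sup_Kp$ of $p(z)$.*
- *(b) Let $\Omega$ be measurable, with $\{x:x+\eta U\subseteq K\}\subseteq\Omega\subseteq K+\eta U$. Let $\tilde p\ge0$ be a measurable function on $\Omega$ such that each $\tilde p(x)$ is a perturbed value at $x$. Then $\sup_\Omega\tilde p$ and $\int_\Omega\tilde p$ are within a factor $1\pm\varepsilon/3$ of $\sup_Kp$ and $\int_Kp$, respectively.*

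*Proof.* **Normalization.** All points involved lie in the affine hull of $K$. If this hull is a proper subspace, both integrals vanish, and we prove the other statements inside it. The cases where $K$ is a point or some $f_a$ vanishes identically are trivial. So assume that $K$ is full-dimensional and $p\not\equiv0$.

By John's theorem, a convex body lies between an ellipsoid and its $n$-fold dilate about the center. We can therefore choose affine coordinates with $[-1,1]^n\subseteq K\subseteq[-2n^2,2n^2]^n$. For $\rho=4n^2\eta$ we get $\eta U\subseteq[-\rho,\rho]^n\subseteq\rho K$, and so
$$(1-\rho)K\subseteq\Omega\subseteq(1+\rho)K.\tag{6}$$
Let $\|g\|_A$ denote either $\sup_A|g|$ throughout or $\int_A|g|$ throughout. Operators below act on complex polynomials of degree at most $D$.

**Dilations and translations.** For $c\in K$, let $E_cg=(x-c)\cdot\nabla g$. This is the derivative at $s=1$ of $g_s(x)=g(c+s(x-c))$. For $s\in[\frac n{n+1},1]$, convexity gives $\|g_s\|_K\le s^{-n}\|g\|_K\le e\|g\|_K$.

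Markov's inequality bounds the derivative of a real polynomial of degree at most $D$, on an interval of length $l$, by $2D^2/l$ times its maximum modulus. Apply it to $s\mapsto\psi(g_s)$, for every real-linear functional $\psi$ of norm one. This shows that
$$\|E_c\|\le2e(n+1)D^2\le\Lambda:=12nD^2 .$$
Dilation by $s$ is the operator $\exp((\ln s)E_0)$, whose inverse is dilation by $1/s$. Including the Jacobian, we obtain
$$e^{-\theta}\|p\|_K\le\|p\|_{(1\pm\rho)K}\le e^\theta\|p\|_K,\qquad\theta=2\rho(n+\Lambda).\tag{7}$$

Also, $\partial_i=E_0-E_{e_i}$ has norm at most $2\Lambda$. Put $r=1/(4n\Lambda)$. Translation by $h\in\mathbb C^n$ is the operator $\exp(\sum_ih_i\partial_i)$, so it has norm at most $e^{1/2}<2$ when all $|h_i|\le r$. Let $A(x)$ be the average of $|p(x+r\zeta)|$ over the torus $|\zeta_1|=\dots=|\zeta_n|=1$. The same argument applies to the body $(1+\rho)K$, and we get
$$\|A\|_K\le2\|p\|_K,\qquad\|A\|_{(1+\rho)K}\le2\|p\|_{(1+\rho)K}.\tag{8}$$

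**Perturbing the factors separately.** The Mahler measure $M(g)$ is the geometric mean of $|g|$ over the torus, and it is multiplicative. If $\deg g\le d$, the coefficient of $\zeta^\alpha$ in $g$ has modulus at most $M(g)\prod_i\binom d{\alpha_i}$ (Mahler, 1962).

Apply this to each $g_a(\zeta)=f_a(x+r\zeta)$, and expand $\prod_ag_a(\xi_a/r)$. The constant term is $p(x)$, and every coordinate of $\xi_a/r$ has modulus at most $\rho/r$. With $\gamma=(1+\rho/r)^{nD}-1$, it follows that
$$\Big|\prod_af_a(x+\xi_a)-p(x)\Big|\le\gamma\prod_aM(g_a)=\gamma\,M\Big(\prod_ag_a\Big)\le\gamma A(x).\tag{9}$$

**Conclusion.** We have $nD\rho/r=192n^5D^3\eta\le0.096\varepsilon$, so $\gamma\le0.101\varepsilon$. We also have $\theta\le104n^3D^2\eta\le0.052\varepsilon$. Statement (a) follows from (8) and (9). For (b), combining (6)–(9) gives
$$(e^{-\theta}-2\gamma e^\theta)\,\|p\|_K\le\|\tilde p\|_\Omega\le e^\theta(1+2\gamma)\,\|p\|_K,$$
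and both constants are within $\varepsilon/3$ of $1$. ∎

### A.5. Correctness and Complexity of SnapMap

*Proof of Theorem 4.3.* **Values.** The sets $V_\sigma$ are pairwise disjoint, and $\widehat F$ vanishes outside their union. If $K_\sigma=\emptyset$, then $V_\sigma=\emptyset$ by Prop. A.3.

Otherwise, let $f_a$ be the polynomial that factor $a$ carries under $\sigma$. On $V_\sigma$ we have $\widehat F(v)=\prod_af_a(y^{i(a)})$. By Prop. A.4, the set $\Omega=\Psi(V_\sigma)$ and the function $\tilde p=\widehat F\circ\Psi^{-1}$ satisfy the hypotheses of Prop. A.5(b). Since $\Psi$ preserves volume, the supremum and the integral of $\widehat F$ over $V_\sigma$ are within a factor $1\pm\varepsilon/3$ of those of $p$ over $K_\sigma$. Maximizing or summing over $\sigma$ gives
$$\Big|\sup\widehat F-\mathrm{OPT}\Big|\le\frac\varepsilon3\,\mathrm{OPT},\qquad\Big|\int\widehat F-Z\Big|\le\frac\varepsilon3\,Z .$$
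This proves correctness for WMI.

**The returned point.** Each of the $n$ nodes loses at most a factor $1-\varepsilon/(3n)$ in step 3. Hence $\widehat F(v)\ge(1-\varepsilon/3)\sup\widehat F\ge(1-2\varepsilon/3)\mathrm{OPT}$.

If $\widehat F(v)>0$, then $v\in V_\sigma$, and step 4 succeeds by Prop. A.4(b). For any solution of (3), we have $y^i=(z+\eta(z-q^i))_{B_i}$, so $\widehat F(v)$ is a perturbed value at $z$. By Prop. A.5(a), $p(z)\ge(1-\varepsilon)\mathrm{OPT}$. Also $z\models\Delta$, since $z\in K_\sigma$.

If $\widehat F(v)=0$, then $\mathrm{OPT}=0$ and any model is optimal. The run with $p\equiv1$ finds a model exactly when one exists.

**Running time.** There are $L^{O(w^3\kappa)}$ selections of size at most $2w^2\kappa$. Each requires polynomially many linear programs and adds $O(w(n+N))$ functions to each $H_i$, where $N=O(4^wn^6D^3/\varepsilon)$. Linear systems with strict rows are solved by maximizing a common slack. An arrangement of $m\ge2$ hyperplanes in dimension at most $w$ has $m^{O(w)}$ sign classes. These can be enumerated, with rational representatives, by inserting one hyperplane at a time.

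Fix a representative $u$ in (2). The atoms of the factors at $i$ and the functions in the sets $H_c$ cut the $v_i$-axis into rational points and open intervals. On each of these, the expression in (2) is a nonnegative polynomial of degree at most $D$, times one entry from each child's table. Unbounded intervals contribute zero.

The polynomial does not depend on the tables. We integrate it exactly, or maximize it over $O(nD^2/\varepsilon)$ equally spaced interior points, which suffices by Markov's inequality. Each term in the expansion of a message uses at most one of the resulting numbers per node. The product of all their denominators is therefore a common denominator for all messages, and bit lengths remain polynomial in the total size of these numbers. The overall time is $L^{O(w^4(\kappa+1))}\varepsilon^{-O(w)}$. ∎

*Proof of Corollary 4.5.* (a) The Taylor polynomial of $e^t$ of degree $O(R+\log(L/\varepsilon))$ has relative error at most $\varepsilon/(10L)$ on $[-R,R]$. Substitute it for each exponential, and run SnapMap with accuracy $\varepsilon/2$.

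(b) Add every unary atom in $X_j$ to each $H_i$ with $j\in S_i$. All copies of $X_j$ in $y(v)$ then give these atoms the same signs. Thus $\sigma$ still determines the polynomial of every factor, on both $V_\sigma$ and $K_\sigma$, and the proof applies unchanged.

(c) Perform the $bn$ halvings in turn. At each step, estimate the mass of both halves with accuracy $\varepsilon/(8bn)$, and choose one in proportion to the estimates. The added constraints are unary and plain, so neither parameter changes. The product of the conditional probabilities is correct up to a factor $1\pm\varepsilon$. The final sub-box has positive mass, and the MAP algorithm returns a model in it. ∎

## B. Hardness

### B.1. Unbounded Non-Convex Diameter

In *List Sum* we are given $k$ lists of binary integers, and must pick one integer from each so that the total is zero. This problem is W[1]-hard with parameter $k$, by the following standard reduction from $s$-Clique.

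Number the vertices $0,\dots,N-1$, with $N\ge2$. Give each ordered pair $i\ne j$ in $[s]$ its own power $P_{ij}$ of $N$. List $i$ contains $u\sum_{j\ne i}P_{ij}$ for each vertex $u$. For $i<j$, list $\{i,j\}$ contains $-uP_{ij}-u'P_{ji}$ for each ordered pair $(u,u')$ of adjacent vertices. In any total, the coefficient of each $P_{ij}$ lies strictly between $-N$ and $N$. So the total is zero exactly when all these coefficients vanish, that is, when the choices describe a clique.

**Proposition B.1.** *Let $\mathcal C$ be recursively enumerable, with unbounded non-convex diameter. Then it is W[1]-hard to distinguish $\mathrm{OPT}=Z=0$ from $\mathrm{OPT}=1$ and $Z>0$ on $\mathcal C$, even with $p\equiv1$.*

*Proof.* Given $k$ lists, enumerate $\mathcal C$ until some structure has a wiring $W$ with at least $k$ marked factors. The time needed depends only on $k$. Assign the lists to $k$ of these factors, and the list $\{0\}$ to the other factors of $W$. Let $m$ be the number of factors in $W$, and root $W$ at one of them.

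For a factor $a$ of $W$, let $\psi_a(x)$ be the variable joining $a$ to its parent (zero at the root), minus the variables joining $a$ to its children. Set
$$\Delta_a=\bigvee_{t\in\mathrm{list}(a)}\Big(|\psi_a(x)-t|\le\frac1{2m}\Big).$$
For the list $\{0\}$ this is a conjunction, as plain factors require. All factors outside $W$ are trivial. The box is $[-T,T]^n$, where $T$ exceeds the sum of the absolute values of all list entries.

Since $\sum_a\psi_a\equiv0$, a model yields integers $t_a$ with $|\sum_at_a|\le1/2$, which solve List Sum. Conversely, given a solution, set each variable of $W$ to the sum of the chosen integers below it, and the other variables to zero. Then $\psi_a=t_a$ for all $a$, so a whole neighborhood of this point satisfies $\Delta$. ∎

### B.2. Unbounded Treewidth

We use the following theorem (Grohe, 2007; see also Marx, 2010). For a recursively enumerable class of graphs of unbounded treewidth, binary constraint satisfaction on those primal graphs, parameterized by the number of variables, is not fixed-parameter tractable unless FPT = W[1].

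**Proposition B.2.** *Let $\mathcal C$ be recursively enumerable, with unbounded treewidth. Unless FPT = W[1], neither MAP nor WMI is solvable on $\mathcal C$ in polynomial time for $\varepsilon=1/2$, even with only box constraints and polynomial factors.*

*Proof.* Take a binary constraint problem with domain $[N]$ and relations $R_{uv}$. Suppose that its graph has $n$ vertices and $E$ edges and is the primal graph of a member of $\mathcal C$, which we find by enumeration. For an integer $M\ge\max(2,N)$, define on $[0,1]^n$
$$b_j(t)=\big(1-(t-j/N)^2\big)^M,\qquad p_{uv}(x)=\sum_{(j,l)\in R_{uv}}b_j(x_u)\,b_l(x_v).$$
Multiply each $p_{uv}$ into a factor whose scope contains $u$ and $v$.

Suppose that $(j_u)_u$ is a solution. On the cube $\prod_u[j_u/N-1/M,\,j_u/N]$ we have $b_{j_u}(x_u)\ge1/2$ for all $u$. Thus $\mathrm{OPT}\ge Z\ge4^{-E}M^{-n}$.

Suppose that there is no solution. Round each coordinate of $x$ to a nearest point $j/N$. The rounded assignment violates some $R_{uv}$. Every term of that $p_{uv}$ then contains a function $b_j$ evaluated at distance at least $1/(2N)$ from its center. Thus $Z\le\mathrm{OPT}\le N^{2E}e^{-M/(4N^2)}$.

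For some $M$ polynomial in $n$ and $N$, the first bound is more than four times the second. Either approximation then decides the constraint problem. ∎

*Proof of Theorem 5.1.* By Theorem 4.3, statement 4 implies statements 1 and 2. Each of these implies statement 3. By Props. B.1 and B.2, statement 3 implies statement 4. ∎

### B.3. Limits on the Running Time

*Proof of Proposition 5.2.* (a) Take a Subset Sum instance with positive integers $a_1,\dots,a_m$ and target $T>0$. Put $W=T+\sum_ia_i$ and $t=1/(2W(m+2))$. For $x_0,\dots,x_m\in[0,1]$, define
$$h_0=x_0,\qquad h_i=(x_i-x_{i-1})\Big(x_i-x_{i-1}-\frac{a_i}W\Big)\ \ (1\le i\le m),\qquad h_{m+1}=x_m-\frac TW .$$
If the instance has a solution, all $h_i$ vanish at some point. Conversely, if all $|h_i|<t^2$, then every increment is within $t$ of $0$ or $a_i/W$. Some subset sum is then within $1/2$ of $T$, and so equals $T$.

Hence the density $\prod_i(1-h_i^2/4)$, whose factors are nonnegative, has $\mathrm{OPT}=1$ on solvable instances and $\mathrm{OPT}\le1-t^4/4$ on the others. For the density $\prod_i\exp(-h_i^2/t^4)$, the two cases are $\mathrm{OPT}=1$ and $\mathrm{OPT}\le1/e$. Both claims follow, because $\log(1/t)$ is polynomial in the input length.

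(b) Under ETH, Subset Sum with $m$ items of polynomial bit length has no $2^{o(m)}$-time algorithm. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT. Split the items into $k$ nearly equal groups, list the subset sums of each group, and subtract the target from one list. The construction of Prop. B.1, on a path of $k$ marked factors, gives an instance with $\kappa=k$ and $L=2^{m/k}\mathrm{poly}(m,k)$. An algorithm with running time $f(\kappa)L^{o(\kappa)}$ would therefore contradict ETH. ∎
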